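# Pretraining Error Controls ICL Error: Multiplicative Bounds at Every Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) applies a pretrained Transformer to prompts it has never seen. Tong, Zeng and Zhang proposed bounding the loss on such a prompt by a multiple of the pretraining loss. Their proof, however, leaves an additive term that survives even perfect pretraining. This paper removes that term for softmax Transformers of any depth with standard analytic activations. Under their path-coverage assumption, the test loss is at most $e^{C(1+L)}\kappa^{\nu}$ times the pretraining loss. Here $\kappa$ measures the shift, $L$ is an internal Lipschitz constant, and $C,\nu$ are explicit and independent of the weights. A lower bound shows that this form is necessary. For bounded weights, a multiplicative bound holds for all prompt lengths at once, even over a finite vocabulary. With continuous tokens, $2p+1$ random sequences of fixed length suffice for a model with $p$ parameters, with no rank or identifiability condition. The finite-vocabulary result also gives a Chain-of-Thought (CoT) bound that is linear in the number of steps. The length-uniform constants are finite but not explicit.

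## 1 Introduction

An ICL prompt lists some demonstrations of a task and then poses a query. At test time, both the content and the number of demonstrations can differ from anything in the pretraining data. A basic question is how much this can amplify the pretraining error $\varepsilon$.

Tong, Zeng and Zhang (2026a) join the test prompt $z$ to the pretraining domain by a segment. Suppose that a fraction $1/\kappa$ of the segment lies in that domain, and that the loss $\ell$ is $l$-Lipschitz along it. Their main theorem (Theorem 2.3) informally asserts a bound of the form $\ell(z)\le O((4\kappa)^{l^2})\,\varepsilon$. Its formal version proves that, for every $k\ge1$,

$$
\ell(z)\le(4\kappa)^k\varepsilon+\bigl(1+(4\kappa)^k\bigr)\frac{l}{2\sqrt k}.\tag{1}
$$

Two gaps remain. First, (1) does not tend to zero with $\varepsilon$. It is never smaller than the bound $\varepsilon+l$ that Lipschitz continuity gives directly. Multiplicative transfer inequalities are known for polynomial models such as linear attention (Kalavasis et al., 2024), but softmax attention is not polynomial.

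Second, a segment cannot reach prompts longer than those used in pretraining. It also cannot meet a finite pretraining set in positive measure.

**Contributions.**

- **A Multiplicative Bound Along Paths.** Theorem 2.3 replaces (1) by $\ell(z)\le e^{C(1+L)}\kappa^\nu\varepsilon$, under the same coverage assumption. Proposition 2.4 shows that exponential dependence on $L$ and polynomial dependence on $\kappa$ both occur.

- **One Bound for Every Number of Demonstrations.** Theorem 3.1 shows that finitely many prompts control the loss at all lengths, at a linear rate. Theorem 3.2 shows that, for continuous tokens, the prefixes of $2p+1$ random sequences suffice. The training length does not depend on the desired accuracy.

- **CoT Without Stepwise Coverage.** Theorem 4.1 bounds the divergence between $K$-step reasoning traces by $O(K)$ times the excess pretraining cross-entropy.

These results use more about the model than Lipschitz continuity. That is unavoidable, since a Lipschitz function can vanish on an interval without vanishing elsewhere. Appendix B discusses the closest work and the origin of the tools.

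## 2 A Multiplicative Characterization of ICL Generalization

### 2.1 Background

A prompt is a sequence $z=(x_1,\dots,x_n)$ of token vectors in $\mathbb R^d$. A model returns a real vector, such as a regression value or a list of logits. Following Tong et al. (2026a), both the pretrained model $M$ and the target $M_\star$ are Transformers. For a pretraining domain $D_0$, put

$$
\ell(z)=\|M(z)-M_\star(z)\|_\infty,\qquad \varepsilon=\sup_{z'\in D_0}\ell(z').
$$

Given $z'\in D_0$ of the same length as $z$, put

$$
\gamma(t)=z'+t(z-z'),\qquad E_\gamma=\{t\in[0,1]:\gamma(t)\in D_0\}.
$$

The coverage assumption is $\operatorname{mes}(E_\gamma)=1/\kappa>0$.

The proof uses two tools. The first counts solutions of transcendental equations.

**Lemma 2.1** (Khovanskii, 1991, §1.4). *Consider $n$ equations in $x\in\mathbb R^n$. Suppose the $i$-th is a real polynomial of degree $m_i$ in $x$, in $a$ functions $e^{\langle\lambda_j,x\rangle}$, and in $b$ pairs $\sin\langle\mu_j,x\rangle,\cos\langle\mu_j,x\rangle$. In the region where all $|\langle\mu_j,x\rangle|<\pi/2$, the number of solutions with nonsingular Jacobian is at most*

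$$
m_1\cdots m_n\Bigl(\sum_i m_i+b+1\Bigr)^{a+b}\,2^{\,b+(a+b)(a+b-1)/2}.
$$

Say that a holomorphic function $f$ has *valency at most $v$* on a domain if each equation $f(w)=c$ has at most $v$ solutions there with $f'(w)\ne0$. Write $\mathbb D(c,r)$ for an open disc. The second tool is classical in substance (Hayman, 1994; Brudnyi, 1999). Appendix C proves this explicit form.

**Lemma 2.2** (Remez Inequality for Bounded Valency). *Let $c\in\mathbb R$, let $v\ge1$ be an integer, and let $f$ have valency at most $v$ on $\mathbb D(c,12r)$. For every $E\subset[c-r,c+r]$ of positive measure,*

$$
\max_{|w-c|\le r}|f(w)|\le\Bigl(\frac{22r}{\operatorname{mes}E}\Bigr)^{105v}\sup_E|f|.
$$

### 2.2 Multiplicative Generalization Bound

In this section the two models are built from:

- affine maps and products;
- softmax attention;
- LayerNorm or RMSNorm with a positive stabilizer;
- sigmoid-based activations, including tanh, SiLU, SwiGLU and the tanh form of GELU.

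Let $S$ count the scalar gates needed to evaluate $M-M_\star$, as in Definition C.1. Let $L$ be the largest Lipschitz constant, in $t\in[0,1]$, of an attention score, a sigmoid argument, or the logarithm of a stabilized variance along $\gamma$.

**Theorem 2.3** (Multiplicative ICL Generalization Bound). *For all values of the weights,*

$$
\ell(z)\le e^{C(1+L)}\,\kappa^{\nu}\,\varepsilon,\qquad \nu=2^{21S^2},\quad C=2^{102S^3}.
$$

*Proof Sketch.*

1. *Count complex solutions.* As long as all arguments of exponentials have small imaginary part, Lemma 2.1 bounds the valency of every gate, whatever the weights.
2. *Extend the path.* This valency bound lets us continue the gates, one at a time, to a complex neighbourhood of $[0,1]$ whose width is proportional to $1/(1+L)$.
3. *Propagate the error.* Apply Lemma 2.2 along a chain of discs. Only the first disc incurs a factor involving $\kappa$.

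Appendix C gives the full proof. ∎

The constants are very large, and the gain over (1) concerns small $\varepsilon$. The minimum of this bound and $\varepsilon+l$ is never worse than (1). The next result shows that large constants are unavoidable.

**Proposition 2.4** (Lower Bound). *For every integer $T\ge1$, every $L>0$ and every $\kappa\ge2$, there are models as above and a domain $D_0$ of coverage $1/\kappa$, with $S=O(T)$ and internal Lipschitz constant $L$, such that $\varepsilon>0$ and*

$$
\ell(z)\ge\bigl(\kappa e^{L/4}/4\bigr)^{2^T}\varepsilon .
$$

For $\kappa\ge8$, the logarithm of the worst amplification factor therefore lies between

$$
2^{\Omega(S)}(L+\log\kappa)\quad\text{and}\quad 2^{O(S^3)}(L+\log\kappa).
$$

**Remark 2.5.** The internal constant $L$ cannot be replaced by the Lipschitz constant $l$ of the loss. Scaling the outputs makes $l$ arbitrarily small and leaves $\ell(z)/\varepsilon$ unchanged. Taking $T=1$, $l\le1$ and $\kappa\to\infty$ also shows that the informal bound $O((4\kappa)^{l^2})\,\varepsilon$ is false as written.

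**Remark 2.6.** A bounded analytic extension alone gives no uniform multiplicative bound. The functions $(t/2)^k$ are bounded by $1$ on $\mathbb D(0,2)$. They have maximum $\varepsilon=4^{-k}$ on $[0,\frac12]$, yet equal $\sqrt\varepsilon$ at $t=1$. The valency bound excludes this behaviour.

## 3 Generalization Across Demonstration Counts

### 3.1 Problem Setup

The size $S$ grows with the prompt length. To remove this dependence, we treat the loss as a function of the weights.

Fix a bounded token set $X\subset\mathbb R^d$, which may be a finite vocabulary, and put $X^*=\bigcup_{n\ge1}X^n$. The parameters lie in $\Theta=[-B,B]^p$. The initial state at position $i$ is $h_i=(x_i,\mathrm{pos}_i)$, where the positional vectors are fixed and uniformly bounded. The model then applies a fixed finite list of layers of two types.

- **Positionwise layer.** This maps $h_i\mapsto\Phi(\theta,h_i)$, where $\Phi$ is real analytic on the whole Euclidean space.

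- **Attention head.** This maps $h_i\mapsto\bigl(h_i,\sum_{j\in A_i}a_{ij}W_Vh_j\bigr)$, where
$$
a_{ij}=\frac{e^{s_{ij}}}{\sum_{j'\in A_i}e^{s_{ij'}}},\qquad s_{ij}=(W_Qh_i)^\top R_{ij}(W_Kh_j)+b_{ij}.
$$
The entries of $W_Q,W_K,W_V$ are constants or coordinates of $\theta$. The nonempty masks $A_i$, the uniformly bounded real matrices $R_{ij}$ and the real biases $b_{ij}$ depend only on $i,j,n$.

The output $M_\theta(z)$ is the final state at the last position. This class covers learned token embeddings, multiple heads, residual connections, causal masks, rotary encodings, ALiBi, stabilized normalization, SwiGLU and exact GELU.

From now on, $M=M_\theta$ and $M_\star=M_{\theta_\star}$. Constants may depend on the architecture, on $X$ and on $B$. They never depend on $\theta$, on $\theta_\star$ or on the test prompt.

### 3.2 When Short Prompts Control All Lengths

**Theorem 3.1** (Finite Control). *For every nonempty prompt domain $D\subset X^*$, there are a finite set $W\subset D$ and a constant $C$ such that*

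$$
\sup_{z\in D}\ell(z)\le C\max_{z'\in W}\ell(z')\qquad\text{for all }\theta,\theta_\star\in\Theta.
$$

For example, let $D$ contain all prompts in a given template, with any number of demonstrations. Then there is a fixed $N$ such that error $\varepsilon$ on prompts with at most $N$ demonstrations implies error at most $C\varepsilon$ on all of $D$. The same $N$ works for every $\varepsilon\ge0$.

With continuous tokens, the set $W$ need not be known.

**Theorem 3.2** (Length-Uniform ICL Generalization Bound). *Let $X=[-1,1]^d$. There are constants $N,C,\nu$ with the following property. Let $P$ be any distribution on $X^N$ whose density, relative to the uniform distribution, is at most $\kappa$. Draw $2p+1$ independent sequences from $P$, and let $D_0$ be the set of their nonempty prefixes. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{z\in X^*}\ell(z)\le C\Bigl(\frac\kappa\delta\Bigr)^{\nu}\max_{z'\in D_0}\ell(z')
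\qquad\text{simultaneously for all }\theta,\theta_\star\in\Theta.
$$

The distribution $P$ may be supported in a tiny part of the cube. Since the bound is simultaneous, $\theta$ may be trained on the sampled sequences.

**Corollary 3.3** (Transfer From Average Error). *In the same setting, there is a constant $C'$ such that, for all such $P$ and all $\theta,\theta_\star\in\Theta$,*

$$
\sup_{z\in X^*}\ell(z)\le C'\kappa^\nu\,\mathbb E_{x\sim P}\max_{n\le N}\ell(x_{1:n}).
$$

**Remark 3.4.** Suppose the true target is only uniformly within $\eta$ of some $M_{\theta_\star}$. By the triangle inequality, each bound $\Lambda\varepsilon$ above becomes $\Lambda(\varepsilon+\eta)+\eta$.

### 3.3 When Short Prompts Do Not Control All Lengths

**Proposition 3.5.** *Theorem 3.1 fails if ReLU layers are allowed. It also fails for analytic layers if the weights are unbounded. Both failures occur with $X=\{0,1\}$ and one attention head.*

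The results of this section are proved in Appendices D and E.

## 4 CoT in ICL: A Length-Uniform Perspective

### 4.1 Problem Setup

Let $X$ be a finite vocabulary, and let the model of Section 3.1 output one logit per token. Write $q_\theta(\cdot\mid z)$ for the resulting softmax distribution. Write $q^K_\theta(\cdot\mid z)$ for the law of $K$ tokens sampled autoregressively. For a pretraining distribution $P$ on $X^*$, the excess cross-entropy is

$$
\mathcal E=\mathbb E_{z'\sim P}\operatorname{KL}\bigl(q_{\theta_\star}(\cdot\mid z')\,\|\,q_\theta(\cdot\mid z')\bigr).
$$

### 4.2 Generalization Bound for Reasoning Traces

**Theorem 4.1** (CoT Generalization Bound). *There are a finite set $W\subset X^*$ and a constant $C$ with the following property. If $P$ gives mass at least $1/\kappa$ to each element of $W$, then for all $\theta,\theta_\star\in\Theta$, all $z\in X^*$ and all $K\ge1$,*

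$$
\operatorname{KL}\bigl(q^K_{\theta_\star}(\cdot\mid z)\,\|\,q^K_\theta(\cdot\mid z)\bigr)\le CK\kappa\,\mathcal E.
$$

The CoT bound of Tong et al. (2026a) treats deterministic rollouts. It assumes coverage at every step and contains products of stepwise amplification factors. Theorem 4.1 treats sampled rollouts and needs neither. Its proof is in Appendix D.

## 5 Conclusion

For softmax Transformers with standard analytic activations, the ICL loss is bounded by a multiple of the pretraining loss. Along a covered path, the multiple is explicit and has the correct form in $L$ and $\kappa$. For bounded weights, one multiple serves all prompt lengths.

The results assume exact real arithmetic, and they do not address how training finds a model of small loss. The proofs in Sections 3 and 4 give no numerical estimate of the training length or the constants. Obtaining such estimates remains open.

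## Appendix A: List of Common Notations

- $\ell$, $\varepsilon$: the ICL loss and its supremum on $D_0$.
- $\kappa$: the shift parameter of the statement at hand.
- $l$, $L$: the Lipschitz constants of the loss and of the internal quantities along $\gamma$.
- $S$, $p$, $B$: the number of gates, the number of parameters and the weight bound.
- $X$, $X^*$: the token set and the set of all nonempty prompts.
- $x_{1:n}$: the first $n$ tokens of $x$.
- $\sigma$: the sigmoid, so that $\operatorname{SiLU}(a)=a\sigma(a)$.

## Appendix B: Related Work

**Extrapolation inequalities.** The idea of restricting the ICL loss to a path and applying a Remez inequality is due to Tong et al. (2026a). Their later paper on out-of-support ICL (2026b) verifies that Transformer scores are real analytic at a fixed sequence length, so that observation is not new here. I have consulted only that part of the later paper and make no comparison with its constants. Remark 2.6 explains why Theorem 2.3 needs more than analyticity, and Sections 3 and 4 do not fix the length.

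Kalavasis et al. (2024) prove multiplicative transfer inequalities for polynomials, with a power of the inverse density ratio as the factor. Corollary 3.3 is an inequality of this kind for deep softmax Transformers at all lengths.

The link between valency and Remez inequalities appears in Brudnyi (1999) and Friedland and Yomdin (2015). The length–area argument in Appendix C is classical (Hayman, 1994). Karpinski and Macintyre (1997) applied Khovanskii's bounds to neural networks to estimate VC dimension.

**Length generalization.** Izzo et al. (2025) transfer error $\varepsilon$ on short inputs to error $O(\varepsilon)$ on all inputs. They treat one or two layers, and their training length grows polynomially in $1/\varepsilon$. Theorem 3.1 allows any depth, and its training length is independent of $\varepsilon$. On the other hand, their bounds are explicit and allow nonanalytic activations.

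Henry et al. (2026) give explicit training lengths for fixed-precision Transformers. Yang et al. (2026) prove that no computable length bound exists for a different Transformer class.

**Finitely many measurements.** Sontag (2002) showed that $2p+1$ generic experiments give exact identification in an analytic family. Alberti et al. (2026) extend this to inverse problems, with Lipschitz stability under additional hypotheses. Grohs and Trödler (2026) prove stable sampling from $2p+1$ generic points for tanh networks, on compact sets of full-rank parameters. Cârstea (2026) uses Noetherianity to obtain Hölder stability from finitely many measurements.

Theorem 3.2 concerns predictions and does not recover parameters. For predictions it gives the linear rate on the whole parameter cube, including its singular points, and for inputs of unbounded length.

Three ingredients of the proofs are borrowed:

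- Lemma D.2 is a form of Cartan's classical division with bounds. Françoise and Yomdin (1997) use the same principle for Bautin ideals.
- Factoring out a monomial after resolving singularities is the method of Watanabe (2009).
- The dimension count in Step 3 of Appendix E is Sontag's.

## Appendix C: Proof of Theorem 2.3 and Proposition 2.4

### C.1 Preliminaries

**Proof of Lemma 2.2.** Rescale so that $c=0$ and $r=1$. We may assume that $f$ is nonconstant and that $E$ is closed. Put $m_\rho=\max_{|w|\le\rho}|f(w)|$ and $\Delta=\log(m_5/m_1)>0$.

*Step 1: Level sets are long.* Fix $s\in(m_1,m_5)$ and let $\Gamma_s=\{w\in\mathbb D(0,12):|f(w)|=s\}$. This set lies outside the closed unit disc. If it meets every circle $|w|=\rho$ with $5<\rho<12$, its length is at least $7$.

Otherwise it misses one such circle. The maximum of $|f|$ on that circle exceeds $s$, so $|f|>s$ on all of it. Every ray from the origin then meets $\Gamma_s$. The map $w\mapsto w/|w|$ is $1$-Lipschitz on $|w|\ge1$, so $\Gamma_s$ has length at least $2\pi$. In both cases the length is at least $2\pi$.

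*Step 2: Bound the growth.* Let $G=\{w\in\mathbb D(0,12):m_1<|f(w)|<m_5\}$. The change of variables $\zeta=f(w)$ and the valency bound give

$$
\int_G|f'/f|^2\le v\int_{m_1<|\zeta|<m_5}|\zeta|^{-2}=2\pi v\Delta .
$$

The coarea formula for $\log|f|$, followed by Cauchy–Schwarz, gives

$$
2\pi\Delta\le\int_G|f'/f|\le(144\pi\cdot2\pi v\Delta)^{1/2}.
$$

Hence $m_5\le e^{72v}m_1$.

*Step 3: Interpolate inside $E$.* Put $k=105v$ and $\mu=\operatorname{mes}E$. Choose $t_0<\dots<t_k$ in $E$ with $\operatorname{mes}(E\cap[-1,t_j])=j\mu/k$. Then $|t_i-t_j|\ge|i-j|\mu/k$.

Let $\Pi$ be the polynomial of degree at most $k$ that interpolates $f$ at these points. For $|w|\le1$, Lagrange's formula gives

$$
|\Pi(w)|\le\Bigl(\frac{2k}{\mu}\Bigr)^k\sum_{j=0}^k\frac{\sup_E|f|}{j!\,(k-j)!}\le\Bigl(\frac{4e}{\mu}\Bigr)^k\sup_E|f|.
$$

Hermite's remainder formula gives

$$
|f(w)-\Pi(w)|=\Bigl|\frac1{2\pi i}\oint_{|\zeta|=5}\frac{f(\zeta)}{\zeta-w}\prod_{j=0}^k\frac{w-t_j}{\zeta-t_j}\,d\zeta\Bigr|\le\frac58\,2^{-k}m_5\le\frac{m_1}2,
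$$

because $2^{-105}e^{72}<\frac12$. Therefore $m_1\le2(4e/\mu)^k\sup_E|f|$. The lemma follows from $8e<22$. ∎

**Definition C.1.** A *program of size $S\ge1$* is a list of real functions $g_0(t)=t,\ g_1,\dots,g_S$ on $[0,1]$. Each gate $g_j$, $j\ge1$, has one of three forms:

1. a real polynomial of degree at most two in $g_0,\dots,g_{j-1}$;
2. $\exp g_i$, with $i<j$;
3. $\log g_i$, with $i<j$ and $g_i>0$ on $[0,1]$.

The *exponent* of the gate is $g_i$ in case 2 and $g_j$ in case 3. The polynomial coefficients are unrestricted.

Along $\gamma$, the models of Section 2.2 are computed by such a program. Indeed, writing $V$ for a stabilized variance,

$$
\frac{e^{s_j}}{\sum_ie^{s_i}}=e^{s_j}e^{-\log\sum_ie^{s_i}},\qquad
\sigma(a)=e^{-\log(1+e^{-a})},\qquad
V^{-1/2}=e^{-\frac12\log V}.
$$

The function $\log\sum_ie^{s_i}$ is $1$-Lipschitz in the maximum norm. Hence every exponent is $L$-Lipschitz, with $L$ as in Section 2.2.

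For a program of size $S$, put $v=2^{14S^2}$ and $k=105v$.

**Lemma C.2** (Valency of Gates). *Suppose that $g_0,\dots,g_s$ extend holomorphically to a connected open set $U\supset[0,1]$. Suppose also that the exponents of these gates have imaginary part in $(-\pi/2,\pi/2)$ on $U$. Then each $g_i$ with $i\le s$ has valency at most $v$ on $U$.*

*Proof.* Introduce complex unknowns $\zeta_0,\dots,\zeta_s$. Write each gate as an equation of the appropriate form:

$$
\zeta_j=P_j(\zeta_0,\dots,\zeta_{j-1}),\qquad \zeta_j=e^{\zeta_{j'}},\qquad\text{or}\qquad e^{\zeta_j}=\zeta_{j'}\qquad(j'<j).
$$

Add the equation $\zeta_i=c$. By the identity theorem, each $w\in U$ with $g_i(w)=c$ gives a solution $(g_0(w),\dots,g_s(w))$. Distinct points $w$ give distinct solutions.

The Jacobian of the gate equations in $\zeta_1,\dots,\zeta_s$ is triangular with nonzero diagonal. The kernel of their full differential is therefore the line spanned by $(g_0'(w),\dots,g_s'(w))$. So the whole system has nonsingular Jacobian whenever $g_i'(w)\ne0$.

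Now take real and imaginary parts, which preserves nonsingularity. We obtain a square system of at most $2S+2$ real equations. They have degree at most two in the unknowns and in the functions $e^{\operatorname{Re}\zeta_j}$, $\sin\operatorname{Im}\zeta_j$, $\cos\operatorname{Im}\zeta_j$, where $\zeta_j$ ranges over at most $S$ exponents. Our solutions lie in the region of Lemma 2.1. Their number is thus at most

$$
2^{2S+2}(5S+5)^{2S}\,2^{2S^2}\le2^{14S^2}.\qquad∎
$$

**Lemma C.3** (Leaving the Real Line). *Let $c\in\mathbb R$, and let $f$ have valency at most $v$ on $\mathbb D(c,12r)$. If $|f|\le\eta$ on $[c-r,c]$ or on $[c,c+r]$, then $|f|\le e\eta$ on $\mathbb D(c,r/(7k)^3)$.*

*Proof.* After rescaling and reflecting, $c=0$, $r=1$ and the interval is $[-1,0]$. Lemma 2.2 gives $|f|\le22^k\eta$ on the closed unit disc.

On the unit disc slit along $[-1,0]$, the principal root satisfies $\operatorname{Re}w^{1/3}\ge\frac12|w|^{1/3}$. Since $e^{7/2}>22$, all boundary values of $f(w)\exp(-7kw^{1/3})$ have modulus at most $\eta$. The maximum principle gives $|f(w)|\le\eta\exp(7k|w|^{1/3})$, which proves the claim. ∎

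### C.2 Proof of Theorem 2.3

Theorem 2.3 follows by applying the next statement to each coordinate of $(M-M_\star)\circ\gamma$, with $E=E_\gamma$.

**Theorem C.4** (General Version of Theorem 2.3). *Let $g$ be a gate in a program of size $S$ whose exponents are $L$-Lipschitz on $[0,1]$. If $E\subset[0,1]$ has measure $1/\kappa$, then*

$$
\max_{[0,1]}|g|\le\exp\bigl(2^{102S^3}(1+L)\bigr)\,\kappa^{2^{21S^2}}\sup_E|g|.
$$

*Proof.* **Step 1: Extend the gates.** Put

$$
\rho_s=\frac{(17k)^{-3s}}{1+L},\qquad U_s=\{w\in\mathbb C:\operatorname{dist}(w,[0,1])<\rho_s\}.
$$

We show by induction that $g_0,\dots,g_s$ satisfy the hypotheses of Lemma C.2 on $U_s$. This is clear for $s=0$, and a polynomial gate preserves it.

Suppose that $g_{s+1}$ is $\exp g_i$ or $\log g_i$. Fix $c\in[0,1]$ and put $r=\rho_s/12$. In the two respective cases, define

$$
f=g_i-g_i(c)\qquad\text{or}\qquad f=g_i/g_i(c)-1 .
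$$

By Lemma C.2, $f$ has valency at most $v$ on $\mathbb D(c,12r)$. One of the intervals $[c-r,c]$ and $[c,c+r]$ lies in $[0,1]$. On that interval the exponent of $g_{s+1}$ changes by at most $Lr\le1/12$. In both cases, therefore, $|f|\le e^{1/12}-1<0.09$ there.

Since $12\cdot7^3\le17^3$, Lemma C.3 gives $|f|<1/4$ on $\mathbb D(c,\rho_{s+1})$. These discs cover $U_{s+1}$.

In the first case we conclude that $|\operatorname{Im}g_i|<1/4$ on $U_{s+1}$. In the second case, $\operatorname{Re}g_i>0$ on $U_{s+1}$. The principal logarithm then extends $g_{s+1}$, with imaginary part in $(-\pi/2,\pi/2)$. This completes the induction.

In particular, $g$ has valency at most $v$ on $U_S$.

**Step 2: Start where $E$ is dense.** Divide $[0,1]$ into $J=\lceil12/\rho_S\rceil$ closed intervals of length $r=1/J$. A disc of radius $12r$ about any endpoint lies in $U_S$. Some interval $I$ has $\operatorname{mes}(E\cap I)\ge r/\kappa$. Lemma 2.2, centred at an endpoint of $I$, gives

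$$
\max_I|g|\le(22\kappa)^k\sup_E|g|.
$$

**Step 3: Move along the path.** Let $I',I''$ be adjacent intervals. Lemma 2.2 at their common endpoint gives $\max_{I''}|g|\le22^k\max_{I'}|g|$. Every interval is reached from $I$ in at most $J-1$ moves, so

$$
\max_{[0,1]}|g|\le22^{kJ}\kappa^k\sup_E|g|.
$$

**Step 4: Collect the constants.** We have $k\le2^{21S^2}$, $17k\le2^{25S^2}$ and $J\le13/\rho_S$. Therefore

$$
kJ\log22\le41k(17k)^{3S}(1+L)\le2^{102S^3}(1+L).\qquad∎
$$

### C.3 Proof of Proposition 2.4

Use a single scalar token $t$, with $z'=0$, $z=1$ and $D_0=[0,1/\kappa]$. Let successive SwiGLU layers write the following values into fresh coordinates:

$$
y_0=t\operatorname{SiLU}\bigl(L(t-1)-1\bigr),\qquad
y_{j+1}=\frac{\operatorname{SiLU}(\eta y_j)-\operatorname{SiLU}(-\eta y_j)}{\eta}\,y_j=y_j^2 .
$$

The last equality uses $\sigma(a)+\sigma(-a)=1$. For small $\eta>0$, every sigmoid argument is $L$-Lipschitz. Take $M=y_T$, and obtain $M_\star=0$ by setting the readout to zero.

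At the test prompt, $|y_0(1)|=1/(1+e)>1/4$. For $t\le1/\kappa$, the number $u=1+L(1-t)$ is at least $L/2$. Hence

$$
|y_0(t)|\le t\,ue^{-u}\le t\,e^{-u/2}\le e^{-L/4}/\kappa .
$$

Raising the ratio of these two bounds to the power $2^T$ proves the claim. ∎

## Appendix D: Proof of Theorem 3.1, Proposition 3.5 and Theorem 4.1

### D.1 Preliminaries

Let $\Theta_\rho$ be the open $\rho$-neighbourhood of $\Theta$ in $\mathbb C^p$.

**Lemma D.1** (One Complex Neighbourhood for All Lengths). *There are $\rho,H>0$ such that, for every $z\in X^*$, the map $\theta\mapsto M_\theta(z)$ extends holomorphically to $\Theta_\rho$, with all coordinates bounded by $H$.*

*Proof.* We prove the same statement for all hidden states, uniformly in the prompt and the position, by induction over the layers. The initial states are bounded and do not depend on $\theta$.

Let $f$ be holomorphic and bounded by $H$ on $\Theta_\rho$. The Schwarz lemma on a complex line gives

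$$
|f(w)-f(\theta)|\le2H\rho'/\rho\qquad\text{for }\theta\in\Theta,\ \|w-\theta\|<\rho'\le\rho.\tag{2}
$$

Consider a positionwise layer. The map $\Phi$ has a bounded holomorphic extension to a complex neighbourhood of the compact real set $\Theta\times[-H,H]^{\dim h_i}$. The states are real on $\Theta$. By (2), a single small $\rho'$ therefore keeps every $(w,h_i(w))$ with $w\in\Theta_{\rho'}$ in that neighbourhood.

Now consider an attention head. The functions $s_{ij}-b_{ij}$ are holomorphic and uniformly bounded on $\Theta_\rho$, and they are real on $\Theta$. By (2), a single small $\rho'$ ensures $|\operatorname{Im}s_{ij}|\le\pi/3$ on $\Theta_{\rho'}$. On that set,

$$
\Bigl|\sum_{j\in A_i}e^{s_{ij}}\Bigr|\ge\sum_{j\in A_i}\operatorname{Re}e^{s_{ij}}\ge\frac12\sum_{j\in A_i}|e^{s_{ij}}|.
$$

So the attention weights are holomorphic and satisfy $\sum_j|a_{ij}|\le2$, whatever the prompt length. The new states are therefore holomorphic and uniformly bounded. ∎

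**Lemma D.2** (Finite Domination). *Let $\mathcal F$ be a nonempty, uniformly bounded family of holomorphic functions on an open set $U\subset\mathbb C^n$. Let $\mathcal K\subset U$ be compact. There are $f_1,\dots,f_m\in\mathcal F$ and a constant $C$ such that every $f\in\mathcal F$ satisfies $|f|\le C\max_i|f_i|$ pointwise on $\mathcal K$.*

*Proof.* Let $\mathcal B$ be the closed linear span of $\mathcal F$ in the Banach space of bounded holomorphic functions on $U$. Fix $a\in\mathcal K$.

The ring of holomorphic germs at $a$ is Noetherian, by Rückert's basis theorem. So the ideal generated by the germs of $\mathcal B$ is generated by the germs of finitely many $\varphi_i\in\mathcal B$. Put $G=\max_i|\varphi_i|$. The sets

$$
\mathcal B_j=\{f\in\mathcal B:\ |f(w)|\le jG(w)\text{ for all }w\in U\text{ with }\|w-a\|<1/j\},\qquad j\ge1,
$$

then cover $\mathcal B$. They are closed, convex and symmetric. By Baire's theorem, one of them has an interior point, and hence contains a ball about $0$. Thus there are a neighbourhood $V$ of $a$ and a constant $C_a>0$ such that

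$$
|f|\le C_a\|f\|\,G\quad\text{on }V,\qquad\text{for every }f\in\mathcal B.\tag{3}
$$

Choose finite linear combinations $\psi_i$ of members of $\mathcal F$ with $\|\varphi_i-\psi_i\|\le1/(2C_a)$. Applying (3) to $\varphi_i-\psi_i$ gives $G\le\max_i|\psi_i|+G/2$ on $V$. Hence $G\le2\max_i|\psi_i|$ there.

Each $|\psi_i|$ is at most a constant times the maximum modulus of finitely many members of $\mathcal F$. Together with (3) and uniform boundedness, this proves the claim on $V$. Finitely many such neighbourhoods cover $\mathcal K$. ∎

### D.2 Proof of Theorem 3.1

Let $\mathcal F$ consist of the coordinates of the maps

$$
(\theta,\theta_\star)\mapsto M_\theta(z)-M_{\theta_\star}(z),\qquad z\in D.
$$

By Lemma D.1, this family is holomorphic and uniformly bounded on $\Theta_\rho\times\Theta_\rho$. Apply Lemma D.2 with $\mathcal K=\Theta\times\Theta$, and let $W$ consist of the prompts that give $f_1,\dots,f_m$. ∎

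### D.3 Proof of Proposition 3.5

Uniform attention computes the fraction $\mu$ of ones in the prompt. Let $W$ be any finite set of prompts, and let $N$ be its maximal length. On $W$ we have $\mu\in\{0\}\cup[1/N,1]$. Take $M_\star=0$.

The model

$$
\operatorname{ReLU}(\mu)-2\operatorname{ReLU}\bigl(\mu-\tfrac1{2N}\bigr)+\operatorname{ReLU}\bigl(\mu-\tfrac1N\bigr)
$$

has fixed size and weights bounded by $2$. It vanishes on $W$, but not on a prompt with $\mu=1/(2N)$.

For a positive integer $a$, the model $\operatorname{SiLU}(-a\mu)$ has modulus at most $e^{-a/(2N)}$ on $W$. It has modulus $1/(1+e)$ on a prompt with $\mu=1/a$. Letting $a\to\infty$ rules out every constant $C$. ∎

### D.4 Proof of Theorem 4.1

By Lemma D.1 the logits are uniformly bounded. All next-token probabilities are therefore at least some constant $c>0$.

The output softmax is a positionwise layer. So Theorem 3.1, with $D=X^*$, applies to

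$$
\ell(z)=\|q_\theta(\cdot\mid z)-q_{\theta_\star}(\cdot\mid z)\|_\infty .
$$

Let $W$ and $C_1$ be the resulting set and constant. For $z'\in W$, the one-step divergence is at most $\kappa\mathcal E$. Pinsker's inequality then gives $\ell(z')^2\le\kappa\mathcal E/2$.

Since $\operatorname{KL}\le\chi^2$, every $z\in X^*$ satisfies

$$
\operatorname{KL}\bigl(q_{\theta_\star}(\cdot\mid z)\,\|\,q_\theta(\cdot\mid z)\bigr)\le\frac{|X|}{c}\,\ell(z)^2\le\frac{|X|C_1^2}{2c}\,\kappa\mathcal E .
$$

By the chain rule, the divergence between the $K$-step laws is a sum of $K$ expectations of such terms. ∎

## Appendix E: Proof of Theorem 3.2 and Corollary 3.3

### E.1 Preliminaries

We use the following theorems of Hironaka, Gabrielov and Łojasiewicz. All are proved in Bierstone and Milman (1988); see in particular Corollary 4.9 and Theorems 0.1 and 6.4 there.

**Lemma E.1.**

1. (Resolution.) *Let $g\not\equiv0$ be real analytic on a connected open set $\Omega\subset\mathbb R^n$. There is a proper surjective analytic map $\tau$ from an $n$-dimensional real analytic manifold onto $\Omega$ with the following property. Each point has local coordinates $u$, centred at it, in which $g\circ\tau$ is a monomial times a nowhere vanishing analytic function.*
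2. (Closure.) *Bounded subanalytic sets are closed under finite unions, intersections, differences, products and projections. They include the graph over a compact cube of any function analytic near that cube.*
3. (Łojasiewicz inequality.) *Let $\phi$ be continuous on a compact cube, with subanalytic graph and nonempty zero set $Z$. Then $|\phi|\ge c\operatorname{dist}(\cdot,Z)^b$ for some $c,b>0$.*
4. (Uniformization.) *A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.*

**Lemma E.2** (Small Values Are Rare). *Let $\phi\ge0$ be continuous on a compact cube in $\mathbb R^n$, with subanalytic graph and a zero set of measure zero. Then there are $C,a>0$ such that $\operatorname{mes}\{\phi<s\}\le Cs^a$ for all $s>0$.*

*Proof.* If the zero set $Z$ is empty, then $\phi$ has a positive minimum and the claim is immediate.

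Otherwise $Z$ has dimension at most $n-1$. By uniformization, for $r\le1$ it is covered by $O(r^{-(n-1)})$ balls of radius $r$. Its $r$-neighbourhood in the cube therefore has measure $O(r)$, and this bound is trivial for $r>1$. By the Łojasiewicz inequality, $\{\phi<s\}$ lies in that neighbourhood with $r=(s/c)^{1/b}$. ∎

### E.2 Proof of Theorem 3.2

Write $w=(\theta,\theta_\star)\in\mathbb R^{2p}$, write $\ell_w$ for the corresponding loss, and put $m=2p+1$.

**Step 1: Reduce all lengths to one analytic function.** Apply Theorem 3.1 with $D=X^*$ and weight bound $B+1$. Let $N$ be the largest length in the resulting set $W$. Extend each prompt of $W$ to a sequence $\xi^j\in X^N$. Define

$$
F(w,x)=\bigl(M_\theta(x_{1:n})-M_{\theta_\star}(x_{1:n})\bigr)_{n\le N},\qquad g(w)=\sum_j\|F(w,\xi^j)\|_2^2 .
$$

The map $F$ is real analytic on $\mathbb R^{2p}\times\mathbb R^{Nd}$. On $\Omega=(-B-1,B+1)^{2p}$, Theorem 3.1 gives

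$$
\sup_{z\in X^*}\ell_w(z)\le C_1\sqrt{g(w)}.\tag{4}
$$

If $g\equiv0$ there is nothing to prove, so assume otherwise.

**Step 2: Divide out the common vanishing.** Apply Lemma E.1(1) to $g$. The set $\tau^{-1}(\Theta\times\Theta)$ is compact. Cover it by finitely many closed coordinate cubes $Q$, each contained in an open coordinate cube $Q'$ centred at $0$ on which

$$
g(\tau(u))=u^{2\alpha}\omega(u),\qquad\omega>0 .
$$

The exponents are even and $\omega$ is positive because $g\ge0$. By (4),

$$
\|F(\tau(u),x)\|_\infty\le C_1\sqrt{\omega(u)}\,|u^\alpha|\qquad(u\in Q',\ x\in X^N).
$$

Hence $\partial_{u_i}^{\,j}[F(\tau(u),x)]=0$ whenever $u_i=0$ and $j<\alpha_i$. This holds for $x\in X^N$, and so for all $x\in\mathbb R^{Nd}$ by the identity theorem. Local Taylor expansion now gives

$$
F(\tau(u),x)=u^\alpha H_Q(u,x),
$$

with $H_Q$ real analytic on $Q'\times\mathbb R^{Nd}$.

We have $\sum_j\|H_Q(u,\xi^j)\|_2^2=\omega(u)$ wherever $u^\alpha\ne0$, and hence everywhere by continuity. Therefore

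$$
H_Q(u,\cdot)\not\equiv0\qquad\text{for every }u\in Q'.\tag{5}
$$

This holds even at points where the two models coincide, which is why no rank condition is needed.

**Step 3: Generic sequences leave no common zero.** Fix $Q$. Call a subset of $Q'$ *$j$-small* if it is covered by countably many connected analytic submanifolds of $Q'$ of dimension at most $j$. A $(-1)$-small set is empty.

On a connected analytic submanifold of dimension $j$, the zero set of a nonzero analytic function is $(j-1)$-small. For $j=0$ it is empty. For $j\ge1$, use a countable atlas. At each zero, some partial derivative of order at least $0$ vanishes while its gradient does not, so the zero lies on one of countably many analytic hypersurfaces.

The cube $Q'$ is $2p$-small. Suppose that the common zeros of $H_Q(\cdot,x^1),\dots,H_Q(\cdot,x^i)$ are covered by connected submanifolds $Y_1,Y_2,\dots$ of dimension at most $2p-i$. Choose a point $u_r$ in each $Y_r$.

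By (5), the zero set of each $H_Q(u_r,\cdot)$ has measure zero. So almost every $x^{i+1}$ satisfies $H_Q(u_r,x^{i+1})\ne0$ for all $r$. For such $x^{i+1}$, the map $H_Q(\cdot,x^{i+1})$ does not vanish identically on any $Y_r$. The new common zero set is therefore $(2p-i-1)$-small. After $m=2p+1$ steps it is empty.

On the cube $(X^N)^m$, define

$$
\phi(x^1,\dots,x^m)=\min_Q\ \min_{u\in Q}\ \max_{i\le m}\|H_Q(u,x^i)\|_\infty .
$$

This function is continuous, and its graph is subanalytic by Lemma E.1(2). Its zero set is closed, hence measurable. By the preceding argument and Fubini's theorem, that zero set has measure zero.

**Step 4: Compare the test and pretraining losses.** Let $w\in\Theta\times\Theta$, and write $w=\tau(u)$ with $u$ in one of the cubes $Q$. Each of the finitely many functions $\omega$ is bounded on its cube. So (4) and the definition of $\phi$ give

$$
\sup_{z\in X^*}\ell_w(z)\le C_2|u^\alpha|,\qquad
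\max_{D_0}\ell_w=\max_{i\le m}\|F(w,x^i)\|_\infty\ge|u^\alpha|\,\phi .
$$

Whenever $\phi>0$, it follows that

$$
\sup_{z\in X^*}\ell_w(z)\le\frac{C_2}{\phi}\max_{D_0}\ell_w\qquad\text{for all }w\in\Theta\times\Theta .
$$

The sample has density at most $\kappa^m$ relative to the uniform distribution. Lemma E.2 gives $\Pr(\phi<s)\le C_3\kappa^ms^a$, where $C_3$ and $a$ do not depend on $P$. Choose $s=(\delta/(C_3\kappa^m))^{1/a}$. With probability at least $1-\delta$,

$$
\frac{C_2}{\phi}\le C_2C_3^{1/a}\Bigl(\frac\kappa\delta\Bigr)^{m/a}.
$$

This proves the theorem with $C=C_2C_3^{1/a}$ and $\nu=m/a$. ∎

### E.3 Proof of Corollary 3.3

Fix $\theta$ and $\theta_\star$, and apply Theorem 3.2 with $\delta=\frac12$. Taking expectations over the sample gives

$$
\frac12\sup_{z\in X^*}\ell(z)\le C(2\kappa)^\nu\,\mathbb E\max_{D_0}\ell\le C(2\kappa)^\nu(2p+1)\,\mathbb E_{x\sim P}\max_{n\le N}\ell(x_{1:n}).\qquad∎
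$$
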